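\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\reach}{\mathsf{reach}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\high}{\mathsf{top}}
\newcommand{\sep}{\mathbf{separate}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Simple Deterministic Algorithm for Solving\\ Unbalanced Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We consider parity games with $n$ nodes, $m$ edges and $p$ distinct priorities in which some player owns just $k$ nodes.
  Mnich, R{\"o}glin, and R{\"o}sner proved that the winner can be determined in deterministic time $(p+k)^{O(\sqrt{k})}\cdot O(pnm)$, and in time $k^{O(\sqrt{k})}\cdot O(n^3)$ if the game is bipartite.
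  We give a short proof of their theorem, with the stronger bounds $(p+k)^{O(\log(k+1))}\cdot O(nm)$ for general games and $k^{O(\log k)}\cdot O(m)$ for bipartite games.

  \quad The algorithm is a six-line variant of the recursive algorithm of Parys.
  It needs no kernelization and no exhaustive search for dominions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
In a parity game~\cite{EmersonJutla1991}, two players push a token forever along the edges of a finite directed graph.
Each node belongs either to the \emph{even} player or to the \emph{odd} player, and the owner of the current node selects the next edge.
Each node also carries a non-negative integer, its \emph{priority}.
The parity of the largest priority that the token meets infinitely often names the winner.
To \emph{solve} the game is to find, for every start node, the player who can force a win.

The classical recursive algorithm of McNaughton~\cite{McNaughton1993} and Zielonka~\cite{Zielonka1998} takes time exponential in the number~$n$ of nodes.
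Jurdzi{\'n}ski, Paterson, and Zwick~\cite{JurdzinskiEtAl2008} brought this down to $n^{O(\sqrt n)}$ by searching exhaustively for small \emph{dominions}, that is, for sets inside which one player can both keep the token and win.
The first quasi-polynomial algorithm is due to Calude et al.~\cite{CaludeEtAl2017}.
Parys~\cite{Parys2019} then showed that the recursive algorithm itself becomes quasi-polynomial if each call is only required to classify dominions up to a given size; see also Lehtinen et al.~\cite{LehtinenEtAl2022}.
Recent preprints report polynomial-time algorithms.
For example, Comin~\cite{Comin2026}, building on work of OpenAI and of Hajiaghayi and Mittal, gives a bound of $O(m+n^{40}(p+1))$ arithmetic operations for games with $m$ edges and $p$ distinct priorities.

For \emph{unbalanced} games, where one player owns only $k\ll n$ nodes, one can ask for a run time that is a polynomial of low degree in the size of the game times a slowly growing function of~$k$, or of $k$ and~$p$.
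Gajarsk{\'y} et al.~\cite{GajarskyEtAl2015} obtained the bound $p^{\log k}\cdot 4^k\cdot n^{O(1)}$.
The main theorem of Mnich, R{\"o}glin, and R{\"o}sner~\cite{MnichEtAl2018} makes the dependence on~$k$ subexponential.
It also removes the dependence on~$p$ for \emph{bipartite} games, in which every edge joins nodes of different players.

\subsection{Our Contributions}
\label{sec:contributions}
We give a short proof of that theorem, in the following stronger form.

\begin{theorem}
\label{thm:main}
  Let $G$ be a parity game with $n$ nodes, $m$ edges and $p$ distinct priorities, in which the player with fewer nodes owns $k$ of them.
  Then $G$ can be solved deterministically in time $(p+k)^{O(\log(k+1))}\cdot O(nm)$.
  If $G$ is bipartite, then time $k^{O(\log k)}\cdot O(m)$ suffices.
\end{theorem}

Since $\log(k+1)=O(\sqrt k)$ and $m\le n^2$, the original statement follows at once.

\begin{corollary}[{\cite[Theorem~1]{MnichEtAl2018}}]
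\label{cor:mrr}
  Parity games can be solved deterministically in time $(p+k)^{O(\sqrt k)}\cdot O(pnm)$, and bipartite parity games in time $k^{O(\sqrt k)}\cdot O(n^3)$.
\end{corollary}

Our algorithm works with any \emph{feedback vertex set}, that is, any set of nodes that meets all directed cycles.
This parameter was also studied by Gajarsk{\'y} et al.~\cite{GajarskyEtAl2015}.
On the way to Theorem~\ref{thm:main} we obtain a second result.

\begin{theorem}
\label{thm:fvs}
  A parity game with $m$ edges and $p$ distinct priorities that is given together with a feedback vertex set of size~$\kappa$ can be solved deterministically in time $(p+\kappa)^{O(\log(\kappa+1))}\cdot O(m)$.
\end{theorem}

We quote only two textbook facts: positional determinacy, and the computation of reachability sets in linear time.

\subsection{Detailed Comparison with Previous Work}
\label{sec:comparison}
The proof of Mnich et al.~\cite{MnichEtAl2018} develops two kernelizations, one for general and one for bipartite games, and applies them again in every recursive call.
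It finds dominions by enumerating sets of about $\sqrt{2k}$ nodes and solving sub-games for each of them, which leads to a nested recurrence for the run time.
We keep two of their ideas.
One is to measure a dominion by the number of nodes that the smaller player owns in it.
The other is that, in a bipartite game, the recursion cannot descend for long without losing such a node.
They derive the latter from reduction rules that compress priorities and delete nodes without incoming edges.
Here the definition of one set, $\high_i(G)$, has the same effect.
The bipartite kernel, the enumeration and the nested recurrence disappear, and the general kernel is replaced by a move counter that is added once.

The idea that replaces the enumeration is due to Parys~\cite{Parys2019}: a dominion has at most one part that is larger than half of it, so only one recursive call needs full precision.
His procedure surrounds this call by two loops, and its analysis follows a dominion through their iterations.
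The main variant of Lehtinen et al.~\cite{LehtinenEtAl2022} surrounds it by two recursive calls, and its analysis considers the union of all small sub-dominions and the reachability set of that union.
We combine the test that ends the first loop of Parys with the last recursive call of Lehtinen et al.
Correctness then follows from a single induction that needs neither device.
For balanced games this gives no improvement over their run times.

The general bounds quoted above do not by themselves imply Corollary~\ref{cor:mrr}.
For bipartite games with $n\approx 2^{k^{2/3}}$ nodes, for instance, the corollary promises time $n^{3+o(1)}$, and Theorem~\ref{thm:main} gives $n^{1+o(1)}$.
Kernelizing first does not close the gap.
The bound on the kernel size in~\cite{MnichEtAl2018} is exponential in~$k$, and so is any polynomial in that bound.

\section{Fundamental Properties of Parity Games}
\label{sec:properties}
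We write a parity game as $G=(V_0\uplus V_1,E,\pi)$.
Here $V_0$ and $V_1$ are the nodes of the even player (player~$0$) and the odd player (player~$1$), $V(G)=V_0\cup V_1$, and $\pi\colon V(G)\to\mathbb N_0$ assigns the priorities.
Every node must have a successor, so $n\le m$.
Loops and the empty game are allowed.
Graphs are stored as adjacency lists, and comparing priorities or reading their parity takes constant time.
The opponent of player~$i$ is denoted by~$\neg i$.

A \emph{play} is an infinite walk in~$G$.
Player~$i$ wins it if the largest priority that occurs infinitely often has parity~$i$.
A \emph{positional strategy} of player~$i$ selects one successor for each node of~$V_i$.
A set $D\subseteq V(G)$, possibly empty, is an \emph{$i$-dominion} if player~$i$ has a positional strategy~$\sigma$ such that all plays that start in~$D$ and follow~$\sigma$ stay in~$D$ and are won by player~$i$.
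We call $\sigma$ a \emph{witness} for~$D$.
Let $\win_i(G)$ be the set of nodes from which player~$i$ can force a win.
We use the positional determinacy theorem~\cite{EmersonJutla1991,Zielonka1998} in the following form: \emph{the sets $\win_0(G)$ and $\win_1(G)$ partition $V(G)$, and $\win_i(G)$ is an $i$-dominion.}

For $X\subseteq V(G)$, the \emph{reachability set} $\reach_i(X)$ consists of the nodes from which player~$i$ can force a visit to~$X$.
It is the smallest set $A\supseteq X$ that contains each node of~$V_i$ with some successor in~$A$ and each node of~$V_{\neg i}$ with all successors in~$A$.
It can be computed in time~$O(m)$; see, e.g.,~\cite{JurdzinskiEtAl2008}.
After its deletion, each remaining node of player~$\neg i$ still has a successor, and each remaining node of player~$i$ still has all its successors.
In particular, $G-\reach_i(X)$ is again a game.
Games obtained from~$G$ by a sequence of such deletions are called \emph{sub-games}.

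The two lemmas of this section are versions of standard facts (cf.~\cite[Lemmas~2.1--2.3]{LehtinenEtAl2022}).

\begin{lemma}
\label{lem:subgames}
  Let $X\subseteq V(G)$, $i\in\{0,1\}$ and $G'=G-\reach_i(X)$.
  \begin{enumerate}[label=(\alph*),nosep]
    \item If $D$ is an $i$-dominion of~$G$, then $D\cap V(G')$ is an $i$-dominion of~$G'$.
    \item If $D$ is a $(\neg i)$-dominion of~$G$ and $D\cap X=\emptyset$, then $D$ is a $(\neg i)$-dominion of~$G'$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) The nodes of player~$i$ in~$G'$ have kept all their successors, so a witness for~$D$ restricts to~$G'$.
  Every play of~$G'$ that follows the restriction is a play of~$G$ that follows the witness.

  (b) From a node of~$D$, player~$\neg i$ can avoid~$X$ forever.
  Hence $D\subseteq V(G')$, and the moves of a witness inside~$D$ are still available in~$G'$.
\end{proof}

The recursive algorithm normally removes the nodes of largest priority.
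We remove a possibly larger set.
Let $q_i(G)$ be the largest priority of parity~$\neg i$ among the nodes \emph{that have an incoming edge in~$G$}, or $-1$ if there is no such priority.
Define
\begin{equation*}
  \high_i(G)=\{v\in V(G)\mid \pi(v)>q_i(G)\}\enspace .
\end{equation*}
It is immediate that
\begin{equation}
\label{eq:top}
  \text{if the largest priority of $G$ has parity $i$, then all nodes of that priority lie in $\high_i(G)$.}
\end{equation}

\begin{lemma}
\label{lem:core}
  Every non-empty $(\neg i)$-dominion $D$ of $G$ contains a non-empty $(\neg i)$-dominion of the sub-game $G-\reach_i(\high_i(G))$.
\end{lemma}
\begin{proof}
  Let $\sigma$ be a witness for~$D$.
  Consider the graph on~$D$ that has the edges selected by~$\sigma$ and all edges leaving nodes of player~$i$.
  Let $C$ be a strongly connected component of this graph that no edge leaves.
  Then $C$ is a $(\neg i)$-dominion of~$G$ with witness~$\sigma$.
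  Every node of~$C$ has a successor in this graph, so some play following~$\sigma$ stays in~$C$ and visits each of its nodes infinitely often.
  Therefore the largest priority in~$C$ has parity~$\neg i$ and belongs to a node with an incoming edge.
  It follows that $C\cap\high_i(G)=\emptyset$, and Lemma~\ref{lem:subgames}(b) applies.
\end{proof}

\section{Reduction of General Parity Games}
\label{sec:reduction}
In a bipartite game, $V_1$ is a feedback vertex set, and this section is not needed.
In a general game there may be cycles inside~$V_0$.
We break them by counting the consecutive moves into~$V_0$.

\begin{lemma}
\label{lem:counter}
  Let $G$ be a parity game with $|V_1|=k$.
  If $k=0$, then $G$ can be solved in time $O(nm)$.
  If $k\ge1$, then solving $G$ reduces in time $O(nm)$ to solving one game~$G^*$ with $O(nm)$ edges, at most $p+2$ distinct priorities, and a given feedback vertex set of size $k+2$.
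\end{lemma}
\begin{proof}
  Let $S$ be the set of start nodes of plays that stay in~$V_0$ and are won by player~$0$.
  Clearly $S\subseteq\win_0(G)$, with equality if $k=0$.
  A node lies in~$S$ if and only if it has a path inside~$V_0$ to a node~$u$ of even priority that lies on a cycle inside~$V_0$ with no priority above~$\pi(u)$.
  One graph search for each~$u$ and a final backward search compute~$S$ in time~$O(nm)$.
  This settles the case $k=0$.

  Let $k\ge1$.
  The game~$G^*$ has a node $(v,0)$ for each $v\in V(G)$ and nodes $(v,1),\ldots,(v,n)$ for each $v\in V_0$, all with the owner and the priority of~$v$.
  It has two further nodes $z_0,z_1$ of player~$1$, where $z_j$ has priority~$j$ and its only outgoing edge is a loop.
  For each node $(u,t)$ with $t<n$ and each $(u,v)\in E$, there is an edge from $(u,t)$ to $(v,0)$ if $v\in V_1$, and to $(v,t+1)$ if $v\in V_0$.
  The only successor of $(v,n)$ is $z_0$ if $v\in S$, and $z_1$ otherwise.
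  Every edge that does not enter $(V_1\times\{0\})\cup\{z_0,z_1\}$ increases the counter~$t$.
  Hence these $k+2$ nodes form a feedback vertex set.

  By determinacy, it remains to show that player~$i$ wins~$G^*$ from $(u,0)$ whenever $u\in\win_i(G)$.
  Let player~$i$ follow a witness~$\sigma$ for $\win_i(G)$ in the first coordinate.
  If the counter never reaches~$n$, then the play has the same priorities as a play of~$G$ from~$u$ that follows~$\sigma$, so player~$i$ wins.
  Otherwise the play reaches a node $(v,n)$ with $v\in\win_i(G)$.
  If $i=1$, then $v\notin S$, and the play moves to~$z_1$.
  If $i=0$, then the last $n$ first coordinates lie in~$V_0$, and two of them coincide because $|V_0|<n$.
  As $\sigma$ is positional, following it in~$G$ from~$v$ leads forever around a cycle inside~$V_0$.
  Player~$0$ wins that play, so $v\in S$, and the play in~$G^*$ moves to~$z_0$.
\end{proof}

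\section{A New Algorithm for Solving Parity Games}
\label{sec:algorithm}
Fix an input game and a feedback vertex set~$K$ of it.
The \emph{weight} of a set~$X$ of nodes is $w(X)=|X\cap K|$, and the weight of a sub-game is that of its node set.
A non-empty sub-game contains a cycle, and so does any non-empty dominion of a sub-game.
Both therefore have positive weight.

Algorithm $\sep(G,i,a,b)$ has to keep the $i$-dominions of weight less than~$2^a$ and to discard the $(\neg i)$-dominions of weight less than~$2^b$.
It looks for nodes to discard in the sub-game~$H$ of Lemma~\ref{lem:core}, at first with the halved bound~$2^{b-1}$.
If this cheap attempt finds a node of~$K$, the game becomes lighter.
If it does not, then every non-empty $(\neg i)$-dominion of~$H$ is heavy.
One call with the full bound then removes so much of each dominion to be discarded that the halved bound suffices for the rest.
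All reachability sets in the pseudocode are taken in~$G$.

\begin{algorithm}[H]
 \caption{$\sep(G,i,a,b)$}
 \label{alg:separate}
 \begin{algorithmic}[1]
   \Require A sub-game $G$ of the input game, a player $i\in\{0,1\}$, and integers $a,b\ge0$.
   \Ensure A subset of $V(G)$ with the properties in Lemma~\ref{lem:correct}.
   \State \textbf{if} $V(G)=\emptyset$ or $b=0$ \textbf{then return} $V(G)$
   \State $H\leftarrow G-\reach_i(\high_i(G))$
   \State $W\leftarrow\sep(H,\neg i,b-1,a)$
   \State \textbf{if} $W\cap K\neq\emptyset$ \textbf{then return} $\sep(G-\reach_{\neg i}(W),i,a,b)$
   \State $W\leftarrow\sep(H,\neg i,b,a)$
   \State \textbf{return} $\sep(G-\reach_{\neg i}(W),i,a,b-1)$
 \end{algorithmic}
\end{algorithm}

The recursion is finite.
We show this in Sect.~\ref{sec:runtime}, without using the next lemma.

\begin{lemma}
\label{lem:correct}
  The set returned by $\sep(G,i,a,b)$
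  \begin{enumerate}[label=(\roman*),nosep]
    \item contains every $i$-dominion of $G$ of weight less than $2^a$, and
    \item is disjoint from every $(\neg i)$-dominion of $G$ of weight less than $2^b$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We use induction on the recursion tree.
  The answer in line~1 is correct because a dominion of weight less than $2^0$ is empty.
  Otherwise the answer is that of a last recursive call, in line~4 or line~6, on a game $G'=G-\reach_{\neg i}(W)$ with $W\subseteq V(H)$.

  (i) Let $D$ be an $i$-dominion with $w(D)<2^a$.
  By Lemma~\ref{lem:subgames}(a), $D\cap V(H)$ is an $i$-dominion of~$H$.
  By induction it is disjoint from~$W$, whether $W$ comes from line~3 or from line~5.
  Thus $D\cap W=\emptyset$, and $D$ is an $i$-dominion of~$G'$ by Lemma~\ref{lem:subgames}(b).
  By induction, the last call returns a superset of~$D$.

  (ii) Let $D$ be a non-empty $(\neg i)$-dominion with $w(D)<2^b$.
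  By Lemma~\ref{lem:subgames}(a), $D'=D\cap V(G')$ is a $(\neg i)$-dominion of~$G'$, and we need the answer of the last call to be disjoint from~$D'$.
  For the call in line~4 this holds by induction.
  For the call in line~6 it holds by induction once we show that $w(D')<2^{b-1}$.

  Lemma~\ref{lem:core} gives a non-empty $(\neg i)$-dominion $C\subseteq D$ of~$H$.
  The set computed in line~3 does not contain~$C$, since it misses~$K$ and $C$ does not.
  By induction this forces $w(C)\ge2^{b-1}$.
  On the other hand $w(C)<2^b$, so the set computed in line~5 does contain~$C$.
  Hence $w(D')\le w(D)-w(C)<2^{b-1}$.
\end{proof}

\section{Analysis of the Run Time}
\label{sec:runtime}
Let $\kappa=|K|$, and let $p$ and $m$ refer to the input game.
We call $a+b$ the \emph{budget} of the call $\sep(G,i,a,b)$.
A call that gets past line~1 makes one recursive call with the same budget, in line~4 or in line~5; this is its \emph{main call}.
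It makes at most two other calls, in lines~3 and~6, and their budget is smaller by one.
A \emph{chain} is a sequence of calls in which each is the main call of its predecessor.

\begin{lemma}
\label{lem:chain}
  Every chain has at most $L=2(p+\kappa)+1$ calls.
  If the input game is bipartite and $K=V_1$, then this also holds with $L=3\kappa+1$.
\end{lemma}
\begin{proof}
  Along a chain, nodes are only removed, and the chain ends at the latest when the game is empty.
  A step through line~4 removes a node of~$K$.
  A step through line~5 replaces $G$ by $G-\reach_i(\high_i(G))$ and $i$ by~$\neg i$; we call it an \emph{$i$-step}.

  Among two consecutive steps, either one goes through line~4, or there are both a $0$-step and a $1$-step.
  In the second case the largest priority disappears, by~\eqref{eq:top}.
  So the weight plus the number of distinct priorities drops within any two steps, which gives the first bound.

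  Now let the game be bipartite and $K=V_1$.
  We show that the weight drops within any three steps.
  If none of them goes through line~4, then they include a $0$-step from some game~$G$ to~$H$, followed by a $1$-step from~$H$.
  Suppose that the $0$-step removes no node of~$V_1$.
  As $H$ is non-empty, $q_0(G)\neq-1$.
  So $G$ has an edge $(u,v)$ such that $\pi(v)=q_0(G)$, and this priority is odd.
  The node~$v$ survives the $0$-step: either $v\in V_1$, or $v$ lies outside $\high_0(G)$ and all its successors, being in~$V_1$, survive.
  No priority in~$H$ exceeds~$q_0(G)$, so $v\in\high_1(H)$ by~\eqref{eq:top}.
  If $v\in V_1$, then the $1$-step removes~$v$.
  Otherwise $u\in V_1$, so $u$ lies in~$H$, and the $1$-step removes~$u$ because of its edge to~$v$.
\end{proof}

\begin{lemma}
\label{lem:calls}
  With $L$ as in Lemma~\ref{lem:chain}, a call of budget~$s$ terminates after at most $(3L)^s$ calls in total.
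\end{lemma}
\begin{proof}
  A call of budget~$0$ returns in line~1.
  For $s\ge1$, the chain that starts at the given call has at most~$L$ calls, and each of them makes at most two calls of budget $s-1$.
  By induction, the total is at most $L+2L(3L)^{s-1}\le(3L)^s$.
\end{proof}

Both theorems now follow.

\begin{proof}[Proof of Theorem~\ref{thm:fvs}]
  Let $\ell=\lceil\log_2(\kappa+1)\rceil$.
  The two winning sets of the input game~$G$ partition its nodes, and they are dominions of weight at most $\kappa<2^\ell$.
  By Lemma~\ref{lem:correct}, $\sep(G,0,\ell,\ell)$ returns exactly $\win_0(G)$.
  Apart from its recursive calls, each call takes time~$O(m)$.
  By Lemma~\ref{lem:calls}, the run time is
  \begin{equation}
  \label{eq:time}
    (3L)^{2\lceil\log_2(\kappa+1)\rceil}\cdot O(m)\enspace .
  \end{equation}
  For $L=2(p+\kappa)+1$ this is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
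  We may assume that $k=|V_1|$, since otherwise we can exchange the players and add one to all priorities.
  If $G$ is bipartite, we take $K=V_1$.
  Then~\eqref{eq:time} holds with $\kappa=k$ and $L=3k+1$, which gives time $k^{O(\log k)}\cdot O(m)$.

  For general~$G$ we apply Lemma~\ref{lem:counter}.
  If $k=0$, it solves the game in time~$O(nm)$.
  If $k\ge1$, then Theorem~\ref{thm:fvs} solves~$G^*$, and hence~$G$, in time $(p+k+4)^{O(\log(k+3))}\cdot O(nm)$.
  Since $k\ge1$ and $p+k\ge2$, this is $(p+k)^{O(\log(k+1))}\cdot O(nm)$.
\end{proof}

\end{document}
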